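\documentclass[10pt,leqno]{amsart}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\Dir{\mathcal D}
\def\Var{\mathop{\rm Var}\nolimits}
\def\artanh{\mathop{\rm artanh}\nolimits}
\def\eps{\varepsilon}
\newcommand{\av}[1]{\langle#1\rangle}

\begin{document}

\title[A Sharp Threshold for the Partition Function, ...]{A Sharp Threshold for the Partition Function of Inhomogeneous Square Lattice Ising Models: Tractable above Onsager's Temperature and Universal below It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider nearest-neighbor Ising models on the square lattice, at fixed temperature, with arbitrary couplings and fields in $[-1,1]$.
We ask how special their masses, partition function and sampling dynamics are among those of a general unnormalized distribution on a discrete set.
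The answer changes at Onsager's critical temperature.
Above it every such model has bounded relaxation time, and its partition function can be approximated in deterministic polynomial time.
This rests on an extension of the Ding-Song-Sun inequality to couplings of either sign.

Below it the models are universal.
Fix finitely many temperatures and prescribe for each an arbitrary distribution whose energy is efficiently computable and polynomially bounded.
Then one Ising Hamiltonian of polynomial size, read through one block-spin map, reproduces each distribution at its own temperature.
Up to a known normalization every mass is reproduced with small relative error, and hence so are the missing mass and the partition function.
Every relaxation time of the Metropolis dynamics is reproduced within a polynomial factor.
It follows that the partition function is NP-hard to approximate even between two nearby temperatures at which it is approximately known and sampling is fast, and that the relaxation time is PSPACE-hard to approximate.
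\end{abstract}

\maketitle

\section*{Introduction}

Let $D=\{0,1\}^n$ and let $p=e^{-E}$ be an unnormalized distribution on $D$, with partition function $Z=\sum_zp(z)$.
Braams \cite{Bra} studies the estimation of $Z$, and of the mass that is missing from a sample, when $p(z)$ is revealed at the sampled points.
For a family of distributions $r(\cdot,j)$, $0\leq j<J$, such as occurs in multi-temperature sampling, he proposes to anchor the estimate both at the diffuse end and at the peaked end.
His analysis makes no use of any structure in $p$.
He observes that in statistical physics, where the Ising model is a leading example, $p$ is in fact completely specified, and he chooses to treat it as unknown outside the sample.

It is natural to ask how much is given up by that choice.
A physical model has short-range interactions of bounded strength, and its distributions at different temperatures all come from one Hamiltonian.
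These properties might restrict the masses, tie the components of a mixture together, or make $Z$ easier to obtain.
We settle this, away from the critical point, for the Hamiltonians
\begin{equation}\label{eq:H}
    H(\sigma)=-\sum_{u\sim v}K_{uv}\sigma_u\sigma_v-\sum_uh_u\sigma_u\;,\qquad|K_{uv}|\leq1,\quad|h_u|\leq1\;.
\end{equation}
The spins $\sigma_u=\pm1$ occupy an $L\times L$ box of the square lattice, and the first sum is over nearest-neighbor bonds.
Let $Z(\beta)=\sum_\sigma e^{-\beta H(\sigma)}$ and let $\beta_c=\frac12\log(1+\sqrt2)$ be the critical point of the pure ferromagnet.
For an unnormalized distribution $w$, let $\tau_1(w)\geq\tau_2(w)\geq\dots$ be the relaxation times (inverse nonzero eigenvalues) of single-site Metropolis dynamics, with time measured in sweeps.

\begin{theorem}\label{th:high}
Fix a rational $\beta$ with $0<\beta<\beta_c$.
For all Hamiltonians \eqref{eq:H}, $\tau_1(e^{-\beta H})$ is bounded by a constant that depends only on $\beta$.
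A deterministic algorithm computes $Z(\beta)$ within a factor $e^{\pm\eps}$ in time polynomial in $1/\eps$ and the size of the input.
\end{theorem}

On the other side of $\beta_c$ the situation is the opposite.
Say that an energy $E$ on $D$ has \emph{complexity} $B$, a positive integer, if $0\leq E\leq B$ and the binary expansion of $E$ is computed by a Boolean circuit of size at most $B$, counting inputs, gates and outputs.
No locality or continuity of $E$ is assumed.

\begin{theorem}\label{th:low}
Fix distinct rational numbers $\beta_0,\dots,\beta_{J-1}$, all greater than $\beta_c$.
There is a constant $C$, depending only on these numbers, with the following property.
Let $E_0,\dots,E_{J-1}$ be energies of complexity $B$ on $D$, given by their circuits, let $r(z,j)=e^{-E_j(z)}$, let $0<\eps\leq1/4$, and put $P=(B/\eps)^C$.
In time $P$ one can construct a Hamiltonian \eqref{eq:H} with $L\leq P$, a map $\pi$ from spin configurations to $D$, and positive numbers $A_j$, such that for every $j$
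\begin{align}
    &\sum_{\sigma:\pi(\sigma)=z}e^{-\beta_jH(\sigma)}=e^{\pm\eps}A_j\,r(z,j)&&\textrm{(all $z\in D$)}\;,\label{eq:mass}\\
    &P^{-1}\tau_k(r(\cdot,j))\leq\tau_k(e^{-\beta_jH})\leq P\,\bigl(1+\tau_k(r(\cdot,j))\bigr)&&\textrm{(all $k\geq1$)}\;.\label{eq:times}
\end{align}
Each bit of $\pi(\sigma)$ is a majority of majorities of spins, and different bits use disjoint sets of spins.
\end{theorem}

Thus, after blocking, every mixture of a fixed number of such distributions is a multi-temperature Ising ensemble.
The same $H$ and the same $\pi$ serve at all $J$ temperatures.

We end the introduction with the closest earlier work.
De las Cuevas and Cubitt \cite{DC} proved that the two-dimensional Ising model with fields reproduces the energy levels and the partition function of any other spin model; see also \cite{Bar,VDB,KC,REC}.
In \cite{DC,REC} accuracy is obtained by letting the couplings grow, the overhead is polynomial for targets that are sums of few-body terms, and dynamics is not treated.
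Theorem~\ref{th:low} has bounded couplings, allows any circuit as a target, allows unrelated targets at different temperatures, and preserves the relaxation spectrum up to polynomial factors.
By Theorem~\ref{th:high} its range of temperatures cannot be enlarged, except possibly to include $\beta_c$ itself.

A sharp computational threshold is known for the hard-core model on graphs of bounded degree, where it lies at the critical point of the tree \cite{Wei,Sly}.
Goldberg, Jerrum and McQuillan \cite{GJM} proved hardness for planar two-spin systems well inside the ordered phase.
The idea of a gadget whose terminals are almost independent given its phase comes from \cite{Sly,GJM}.
Ding, Song and Sun \cite{DSS} proved the correlation inequality behind Theorem~\ref{th:high} for ferromagnetic couplings.
Bhatnagar, Bogdanov and Mossel \cite{BBM} proved PSPACE-hardness of diagnosing convergence for Markov chains given by general circuits.
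Other ingredients are credited where they are used.

\section*{Outline}

Part 1 proves the correlation inequality and deduces Theorem~\ref{th:high}.
An Intermezzo defines what it means for one model to simulate another and gives two comparison lemmas.
Part 2 proves Theorem~\ref{th:low} by a chain of five simulations and then returns to the missing mass and the two anchors.
Two supporting lemmas, on logical cells and on a ferromagnetic strip, are proved in Appendices.

\section*{Notation}

We write $a=e^{\pm\eps}b$ if $|\log(a/b)|\leq\eps$.
The positive constants $c$ and $C$, and the constants in $O(\cdot)$, depend only on the fixed temperatures and may change from line to line.
Lattice distances are in the maximum norm.

A \emph{model} is a positive function $w$ on a cube $\{0,1\}^d$ or $\{\pm1\}^d$, and its \emph{energy} is $-\log w$.
States are neighbors, $x\sim x'$, if they differ in one coordinate.
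The Metropolis dynamics moves from $x$ to each neighbor $x'$ at rate $\min(1,w(x')/w(x))$.
Its norm and Dirichlet form are
\begin{equation}
    \|f\|_w^2=\sum_xw(x)f(x)^2\;,\qquad\Dir_w(f)=\sum_{x\sim x'}\min(w(x),w(x'))\,(f(x)-f(x'))^2\;,
\end{equation}
where the second sum is over unordered pairs.
If $0=\lambda_0<\lambda_1\leq\dots$ are the eigenvalues then $\tau_k=1/\lambda_k$ for $1\leq k<2^d$, and we put $\tau_k=0$ for $k\geq2^d$.
By the minimax principle,
\begin{equation}\label{eq:minimax}
    \tau_k(w)=\min\{\tau\geq0:\ \|f\|_w^2\leq\tau\Dir_w(f)\textrm{ on some subspace of codimension at most $k$}\}\;.
\end{equation}
So if $w'=e^{\pm\eps}Aw$ pointwise then $\tau_k(w')=e^{\pm2\eps}\tau_k(w)$.
For a product of independent models, $\tau_1$ is the largest $\tau_1$ of a factor.

Let $\av{\sigma_0}^+_r$ be the magnetization at the center of $[-r,r]^2$ for unit couplings, zero field and all outside spins equal to $+1$.
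We use the known sharpness of the phase transition \cite[Theorem 1.2]{DRT}:
\begin{equation}\label{eq:decay}
    \av{\sigma_0}^+_r\leq Ce^{-cr}\qquad\textrm{($\beta<\beta_c$)}\;.
\end{equation}

\section*{Part 1: Estimates above the critical temperature}

The task in Part 1 is to show that frustration and fields together cannot carry influence further than the pure ferromagnet does.

\section*{An inequality for couplings of either sign}

On any finite set of sites let $\av{\cdot}_{K,g}$ be the expectation for the weight $\exp(\sum K_{uv}\sigma_u\sigma_v+\sum g_u\sigma_u)$.
By Griffiths' inequalities, when all couplings and fields are nonnegative, $\av{\sigma_o}_{K,g}$ is nonnegative and nondecreasing in each of them.

\begin{proposition}\label{pr:signed}
For all real couplings $K$, all real fields $g$ and $h$, and every site $o$,
\begin{equation}
    \bigl|\av{\sigma_o}_{K,g+h}-\av{\sigma_o}_{K,g-h}\bigr|\leq2\av{\sigma_o}_{|K|,|h|}\;.
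\end{equation}
\end{proposition}

For $K\geq0$ and $h\geq0$ this is the theorem of \cite{DSS}.
We follow their plan of removing $h$ one site at a time, in a form that uses monotonicity only on the right hand side.

\begin{proof}
Use induction on the number of sites and, within that, on the number of nonzero entries of $h$.
The case $h=0$ is trivial.
Otherwise choose $v$ with $h_v\neq0$; after replacing $h$ by $-h$ if necessary, $h_v>0$.
Let $h'$ be $h$ with the entry at $v$ set to zero, and put
\[
    \gamma=e^{2h_v}>1\;,\qquad m_0=\av{\sigma_o}_{|K|,|h'|}\;,\qquad m_1=\av{\sigma_o\mid\sigma_v=1}_{|K|,|h'|}\geq m_0\;.
\]

Conditional laws given $\sigma_v$ do not depend on the field at $v$.
Keep these conditional laws for the two systems $(K,g+h)$ and $(K,g-h)$, but give the event $\sigma_v=1$ probability $p$ in the first and $q$ in the second.
Let $F(p,q)$ be the resulting difference of the means of $\sigma_o$.
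It is an affine function of $(p,q)$, and we have two bounds on it.

First, $|F(1,0)|\leq2m_1$.
This is clear if $o=v$.
Otherwise $F(1,0)$ compares two systems on the remaining sites with fields $g_u\pm(h_u+K_{uv})$, and the bound follows from the induction hypothesis and Griffiths' inequalities.

Second, consider the systems $(K,g\pm h')$ and let $g_v$ range over the real line.
The ratio of their odds for $\sigma_v=1$ is a constant $\rho^2$, with $\rho>0$.
So the pair of probabilities traces out the whole curve
\[
    \Gamma=\Bigl\{(p,q)\in(0,1)^2:\frac p{1-p}\cdot\frac{1-q}q=\rho^2\Bigr\}\;.
\]
By the induction hypothesis $|F|\leq2m_0$ on $\Gamma$.
Let $\rho_0$ be the odds for $\sigma_v=1$ in the system $(|K|,|h'|)$.
Choosing $g_v$ so that the two odds are $\rho$ and $1/\rho$, and applying the induction hypothesis to the site $v$, gives $\rho\leq\rho_0$.

Now let $(p,q)$ be the true probabilities for $(K,g\pm h)$.
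Put $x=p/(1-p)$ and $y=(1-q)/q$, so that $xy=\gamma^2\rho^2$.
For $0\leq\alpha<1$ define $(p_\alpha,q_\alpha)$ by $(p,q)=\alpha(1,0)+(1-\alpha)(p_\alpha,q_\alpha)$.
Since $x+y\geq2\gamma\rho$,
\[
    \frac{p_\alpha}{1-p_\alpha}\cdot\frac{1-q_\alpha}{q_\alpha}=\bigl((1-\alpha)x-\alpha\bigr)\bigl((1-\alpha)y-\alpha\bigr)\leq\bigl((1-\alpha)\gamma\rho-\alpha\bigr)^2\;.
\]
The product exceeds $\rho^2$ at $\alpha=0$.
The right hand side equals $\rho^2$ at $\alpha=a(\rho)$, where $a(\rho)=(\gamma-1)\rho/(1+\gamma\rho)$ is increasing in $\rho$.
Hence the product first reaches $\rho^2$ at some $\alpha\leq a(\rho)\leq a(\rho_0)$.
Neither factor has vanished up to that point, so $(p_\alpha,q_\alpha)\in\Gamma$.
Therefore
\[
    |F(p,q)|\leq2\bigl(\alpha m_1+(1-\alpha)m_0\bigr)\leq2\bigl(a(\rho_0)m_1+(1-a(\rho_0))m_0\bigr)\;.
\]
The last bracket is the mean of $\sigma_o$ in a mixture that gives $\sigma_v=-1$ the probability $(1-a(\rho_0))/(1+\rho_0)=1/(1+\gamma\rho_0)$.
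That mixture is the system $(|K|,|h|)$.
\end{proof}

\section*{Partition function and relaxation time}

\begin{proof}[Proof of Theorem~\ref{th:high}]
Let $u$ be a site.
Condition on all spins at distance more than $r$ from $u$ and on any set of nearer spins.
Two choices of the distant spins produce fields $g\pm h$ on the free spins, where $|h_v|$ is at most $\beta$ times the number of distant neighbors of $v$.
By Proposition~\ref{pr:signed}, Griffiths' inequalities and \eqref{eq:decay},
\begin{equation}\label{eq:local}
    \textrm{changing the distant spins changes the conditional mean of $\sigma_u$ by at most $2\av{\sigma_0}^+_r\leq Ce^{-cr}$.}
\end{equation}
The rest is the usual passage from spatial mixing to algorithms \cite{DSVW,Wei}.

To compute $Z(\beta)$, fix the spins one at a time.
Estimate the law of the next spin, given those already fixed, by assigning arbitrary values to the free spins at distance more than $r$ from it.
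A transfer matrix does this in $2^{O(r)}$ arithmetic operations.
With $r=O(\log(L/\eps))$ the error is at most $\eps/(10L^2)$.
Fix the spin at a value whose estimated probability is at least $1/2$.
At the end we have a configuration $\sigma$, and the product of the estimates is $e^{\pm\eps}e^{-\beta H(\sigma)}/Z(\beta)$.

For the relaxation time, consider the $T$ translates of an $a\times a$ square that meet the box, and the chain that resamples the spins in a uniformly chosen translate.
Take two configurations that differ at one site $v$.
For the $a^2$ translates that contain $v$ the updates can be coupled to agree.
At most $4a$ other translates contain a neighbor $u$ of $v$, and the remaining ones create no new disagreement.

For a translate of the second kind the two update laws differ by a factor proportional to $e^{x\sigma_u}$, with $|x|\leq2\beta$.
By \eqref{eq:local} their marginals on the sites at distance more than $r$ from $u$ have density ratio $1+O(e^{-cr})$.
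So they can be coupled with at most $(2r+1)^2+Ca^2e^{-cr}$ disagreements on average, which is $O(\log^2a)$ for a suitable $r$.
For a large constant $a$ the expected Hamming distance after one step is thus at most $1-a^2/(2T)$.
By path coupling the spectral gap of this chain is at least $a^2/(2T)$ \cite[Theorems 13.1 and 14.6]{LP}.
With $\mu$ the Gibbs law this says
\[
    \Var_\mu f\leq\frac2{a^2}\sum_{\rm translates}\mu\bigl(\Var(f\mid\textrm{spins outside the translate})\bigr)\;.
\]
Each conditional law involves at most $a^2$ spins and has probabilities bounded below, so its $\tau_1$ is bounded.
Each site lies in $a^2$ translates, and so $\Var_\mu f\leq C\Dir_\mu(f)$.
\end{proof}

\section*{Intermezzo: Simulating one model by another}

It is easy to encode a circuit in the ground states of a spin system.
The usual encodings, however, have couplings and energy barriers that grow like a power of the size of the circuit, and the dynamics can then be exponentially slower than that of the target.
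We shall keep all couplings and all additional barriers logarithmic.
From here on $Q=B/\eps$, and \emph{polynomial} means at most $Q^{O(1)}$.
A barrier $O(\log Q)$ then costs a polynomial factor.

A \emph{decoder} is a map $\pi$ from one cube onto another that sends neighbors to equal or neighboring states.
For a model $w'$ let $\pi_*w'(x)$ be the sum of $w'(y)$ over $\pi(y)=x$.
If $w'$ has $d$ coordinates then $\|g\circ\pi\|_{w'}=\|g\|_{\pi_*w'}$ and $\Dir_{w'}(g\circ\pi)\leq d\,\Dir_{\pi_*w'}(g)$.
By \eqref{eq:minimax},
\begin{equation}\label{eq:push}
    \tau_k(\pi_*w')\leq d\,\tau_k(w')\;.
\end{equation}

We say that $w'$ \emph{simulates} $w$ if $w'$ has polynomially many coordinates and, for some decoder $\pi$ and some known number $A$,
\begin{equation}
    \pi_*w'=e^{\pm O(\eps)}Aw\quad\textrm{pointwise},\qquad\tau_k(w')\leq Q^{O(1)}(1+\tau_k(w))\quad\textrm{(all $k$)}\;.
\end{equation}
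A bounded number of simulations can be composed, and \eqref{eq:push} supplies the lower bound in \eqref{eq:times}.
So for Theorem~\ref{th:low} it suffices to make $e^{-\beta_jH}$ simulate $r(\cdot,j)$, with a common decoder of the stated form, and then to replace $\eps$ by a fixed fraction of itself.

The first tool is a form of comparison by paths \cite{DS}.

\begin{lemma}\label{le:repair}
Let $w$ and $w'$ be models with polynomially many coordinates, let $\pi$ be a decoder, and let $\iota$ be a map with $\pi(\iota x)=x$ and $w'(\iota x)=w(x)$.
Call the states $\iota x$ \emph{clean}.
Suppose that every other state $y$ has a \emph{repair} $y^*$, not necessarily clean, with $\pi(y^*)=\pi(y)$, and that the following hold.

(a) For each state $u$, the states $y$ with $y^*=u$ have total weight at most $\eps w'(u)$.

(b) There is a path from each unclean $y$ to $y^*$, carrying load $w'(y)$, and a path from $\iota x$ to $\iota x'$ for each pair $x\sim x'$, carrying load $\min(w(x),w(x'))$.
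For some polynomial $P_0$ the paths have length at most $P_0$ and the total load through each state $u$ is at most $P_0w'(u)$.

Then $w'$ simulates $w$.
\end{lemma}

\begin{proof}
Summing (a) over a fiber of $\pi$ gives $w\leq\pi_*w'\leq w/(1-\eps)$.
We may erase loops from the paths.
The load through an edge $u\sim u'$ is at most $P_0\min(w'(u),w'(u'))$, so by Cauchy-Schwarz
\[
    \sum_{y\ \rm unclean}w'(y)(f(y)-f(y^*))^2+\Dir_w(f\circ\iota)\leq P_0^2\Dir_{w'}(f)\;.
\]
From $f(y)^2\leq2(f(y)-f(y^*))^2+2f(y^*)^2$ and (a) we obtain
\[
    \|f\|_{w'}^2\leq\|f\circ\iota\|_w^2+2P_0^2\Dir_{w'}(f)+2\eps\|f\|_{w'}^2\;.
\]
Restrict to the functions $f$ for which $f\circ\iota$ lies in an optimal subspace in \eqref{eq:minimax}.
As $\eps\leq1/4$ this gives $\tau_k(w')\leq4P_0^2(1+\tau_k(w))$.
\end{proof}

In our applications a state on the path for $x\sim x'$ decodes to $x$ or to $x'$, so it lies on polynomially many such paths.
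For these paths it therefore suffices that the energy exceeds the larger end value by at most $O(\log Q)$.
For the repair paths it suffices that each state lies on polynomially many of them and that the energy exceeds its initial value by at most $O(\log Q)$.

The second tool removes variables that relax quickly.

\begin{lemma}\label{le:fast}
Let $w(x,y)$ be a model in which $x$ has $d$ coordinates, with marginal $w_0(x)$ and conditional laws $\mu_x(y)$.
Suppose that $\tau_1(\mu_x)\leq P_0$ for all $x$, and that $\mu_x\leq P_0\mu_{x'}$ pointwise whenever $x\sim x'$.
Then $\tau_k(w)\leq P_0+4dP_0^2\tau_k(w_0)$ for all $k$.
\end{lemma}

\begin{proof}
Let $g(x)$ and $v(x)$ be the mean and variance of $f(x,\cdot)$ under $\mu_x$.
Then $\|f\|_w^2=\|g\|_{w_0}^2+\sum_xw_0(x)v(x)$, and the last sum is at most $P_0\Dir_w(f)$.
For $x\sim x'$ write
\[
    g(x)-g(x')=\mu_x\bigl(f(x,\cdot)-f(x',\cdot)\bigr)+\mu_x\bigl(f(x',\cdot)-g(x')\bigr)\;.
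\]
The square of this is at most
\[
    2P_0\sum_y\min(\mu_x(y),\mu_{x'}(y))(f(x,y)-f(x',y))^2+2P_0v(x')\;.
\]
Multiply by $\min(w_0(x),w_0(x'))$ and sum to get $\Dir_{w_0}(g)\leq4dP_0^2\Dir_w(f)$.
Now apply \eqref{eq:minimax}.
\end{proof}

\section*{Part 2: Distributions below the critical temperature}

The first four simulations treat one energy $E$ of complexity $B$ and turn it into a square lattice Ising model with couplings $O(\log Q)$.
Each uses Lemma~\ref{le:repair} and an integer penalty $\Lambda=O(\log Q)$, chosen anew at each step.
The fifth simulation makes the couplings bounded and treats all temperatures together.

\section*{Smoothing the energy}

We first arrange that one flip changes the energy by $O(\log Q)$.
Replace each bit $z_i$ by a word of $2B+1$ bits, decoded by majority.
For a state $y$ that decodes to $z$, let $t_i\in\{0,\dots,B\}$ be the number of minority bits in word $i$.
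Choose $i$ with $t_i$ maximal and let $t'$ be the largest of the other counts (zero if $n=1$).
With $z^i$ denoting $z$ with bit $i$ flipped, put
\begin{equation}
    U(y)=\min\bigl\{B,\ E(z)+t_i,\ \max(E(z),E(z^i))+t'\bigr\}\;.
\end{equation}
In case of a tie $t'=t_i$ and the third entry is redundant, so the choice of $i$ does not matter.

If a flip preserves $z$ and raises one count by one, then some index is maximal both before and after the flip, and $U$ increases by an amount in $[0,1]$.
If a flip changes $z_i$, then $t_i=B$ before and after.
The second entry is then redundant and the third is symmetric, so $U$ does not change.

A \emph{wall} is a pair of consecutive unequal bits in a word.
Define
\[
    E^{(1)}(y)=U(y)+\Lambda\cdot(\textrm{number of walls})\;,\qquad\Lambda=\lceil\log(9B^3/\eps)\rceil\;.
\]
One flip changes $E^{(1)}$ by at most $b=1+2\Lambda$.
The clean states are those without walls, and for them $E^{(1)}=E$.

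To repair $y$, flip its first maximal run of minority bits, one bit at a time, starting next to a wall.
Neither $U$ nor the number of walls increases along this path, and the last flip removes at least one wall.
Every state on the path differs from $y$ on an interval in one word, and there are at most $9B^3$ such intervals.
This gives (a) and the load bound for repairs.
To pass from $\iota z$ to $\iota z^i$, flip word $i$ from left to right.
Then $t'=0$ and the energy is at most $\max(E(z),E(z^i))+\Lambda$.
So $e^{-E^{(1)}}$ simulates $e^{-E}$.

\section*{Dividing the energy among copies}

Next we split the energy into bounded parts, in the manner of a Suzuki-Trotter chain \cite{Suz}.
Let $G\geq\max E^{(1)}$ be a power of two of polynomial size, and put $\phi=E^{(1)}/G\in[0,1]$.
On $G$ copies of the preceding cube define
\begin{equation}
    E^{(2)}(y^1,\dots,y^G)=\sum_{g=1}^G\phi(y^g)+\Lambda\sum_{g=1}^{G-1}(\textrm{Hamming distance from $y^g$ to $y^{g+1}$})\;.
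\end{equation}
The decoder returns $y^1$, and the clean states are those with all copies equal.

To repair a state, take the first coordinate on which the copies disagree, and the last $g$ for which $y^g$ and $y^{g+1}$ differ there.
Flip that coordinate in copies $g+1,\dots,G$, in this order.
The first sum changes by at most $b$ in total.
The second sum is constant until the last flip lowers it by one.
A state on the path determines the initial state once a coordinate and an interval of copies are named.
So the repair paths satisfy (b), and (a) holds with $\Lambda=b+O(\log Q)$.

For neighboring clean states flip the coordinate in copies $1,\dots,G$.
The first sum stays between its end values and the second is at most one.
So $e^{-E^{(2)}}$ simulates $e^{-E^{(1)}}$.

\section*{Making the energy local}

Each term $\phi(y^g)$ is now replaced by a record of its computation that can be erased and rewritten, as in a Brownian computer \cite{Ben}.
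Take a circuit for $\phi$ with polynomially many gates $f_1,\dots,f_T$, in order of evaluation, with fan-in and fan-out at most two.
Then $\phi=\sum_t\kappa_tv_t$, where $v_t$ is the value of gate $t$ and $\kappa_t$ is its place value if it is an output and zero otherwise.
Note that $\sum_t\kappa_t\leq2$.

Give each copy $y^g$ a \emph{tape} of bits $(a_t,v_t)$, $1\leq t\leq T$, and put $a_0=1$.
Position $t$ has the two constraints
\begin{equation}
    a_t\leq a_{t-1}\;,\qquad v_t=a_tf_t\;,
\end{equation}
where $f_t$ reads its arguments from $y^g$ and from earlier $v$'s.
Position $T$ has the additional constraint $a_T=1$.
Obtain $E^{(3)}$ from $E^{(2)}$ by replacing each $\phi(y^g)$ with
\[
    \sum_t\kappa_tv_t+\Lambda\cdot(\textrm{number of violated constraints on tape $g$})\;.
\]
The decoder forgets the tapes.
Given $y^g$ exactly one tape has no violations, and its energy is $\phi(y^g)$.
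A state is clean if all its tapes are correct.

Fix $y^g$ and the positions before $t$.
The rest of the tape is determined by its $a$'s and by the set of violated constraints on $v$.
Put $a_{T+1}=1$.
Then the violated constraints on $a$ are the steps from $0$ to $1$, and a sequence with $k$ such steps has at most $k$ steps from $1$ to $0$.
Summing over the contents of positions $t,\dots,T$ we get, for a suitable $\Lambda=O(\log Q)$,
\begin{equation}\label{eq:tape}
    \sum e^{-\Lambda\cdot(\textrm{violations at positions $t,\dots,T$})}\leq(1+e^{-\Lambda})^T\sum_{k\geq0}\bigl((T+1)^2e^{-\Lambda}\bigr)^k\leq1+\frac\eps{e^2G}\;.
\end{equation}

The repair replaces the first incorrect tape by the correct one.
For $t=1$ the correct tape contributes $1$ to \eqref{eq:tape}.
The term $\sum\kappa_tv_t$ affects weights by at most a factor $e^2$, and there are $G$ tapes, so (a) holds.

The repair path first erases the tape, setting $a_t=v_t=0$ for $t=T,\dots,1$, and then writes the correct contents for $t=1,\dots,T$.
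When position $t$ is being changed all later positions are zero, so there are at most three violations at positions $t,\dots,T$.
Consider the initial states whose paths meet a given state $u$ while erasing position $t$ of tape $g$.
They agree with $u$ except at positions $t,\dots,T$ of that tape.
By \eqref{eq:tape} their total weight is at most $2e^{3\Lambda+2}$ times the weight of $u$.
During writing the whole tape has at most three violations, and \eqref{eq:tape} with $t=1$ gives the same bound.
Summing over $g$ and $t$ proves the load bound for repairs.

To flip a bit of $y^g$ in a clean state, erase tape $g$, flip the bit, and write the tape again.
The excess energy is at most $3\Lambda+2$.
So $e^{-E^{(3)}}$ simulates $e^{-E^{(2)}}$.

The energy $E^{(3)}$ is a sum of terms bounded by some $b'=O(\log Q)$.
Each term involves at most four bits, and each bit occurs in at most four terms.

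\section*{Placement on the square lattice}

A \emph{cell} is a set of lattice sites that carry bits $u$, together with input bits $x$ on adjacent sites outside the cell and a penalty $\Phi(x,u)$.
The penalty is a polynomial with integer coefficients whose only nonlinear terms are products of nearest neighbors.
It is nonnegative, and for each $x$ it vanishes at exactly one $u$.
The cell is \emph{satisfied} when $\Phi=0$.
The following static fact is of the kind used in \cite{Bar,DC,REC}, and a proof is given in an Appendix.

\begin{lemma}\label{le:cell}
Every Boolean map is computed by a rectangular cell.
The inputs adjoin its top side, and when the cell is satisfied the outputs appear on its bottom side, both in the prescribed order.
\end{lemma}

Place the bits of $E^{(3)}$, now called \emph{sources}, at a fixed spacing along the top of a box.
Below each source put a cell that makes one copy for each term in which the source occurs.
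Carry the copies downward along \emph{wires}, which are chains of one-site cells with penalty $(x-u)^2$.
Reorder the wires by layers of cells that exchange two adjacent wires, until the arguments of each term are consecutive.
Finish each term with a cell that computes the indicators of the at most $16$ patterns of its arguments.
Every unused site is a cell without inputs and with penalty $u$.
Only finitely many types of cell occur, and the box has polynomial size.
Define
\begin{equation}
    E^{(4)}=\Lambda\sum_{\rm cells}\Phi+\sum_{\rm terms}\ \sum_{\rm patterns}(\textrm{value of the term at the pattern})\cdot(\textrm{indicator bit})\;.
\end{equation}
The decoder reads the sources.
A state is clean if all cells are satisfied, and then $E^{(4)}=E^{(3)}$.

Order the cells so that each comes after the cells that it reads.
To repair a state, take the \emph{last} unsatisfied cell.
Reset it, and then every later cell in order, to the value that satisfies it, flipping only the bits that must change.

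All later cells were satisfied, so the change travels along at most four wires, through exchange cells, to at most four terms.
At any moment the only unsatisfied cells in this part of the order are the cell being reset and at most one cell on each of those wires.
Hence the energy rises by $O(\Lambda+b')$ along the path, and at the end it has fallen by at least $\Lambda-64b'$.
The initial state is determined by any state on the path together with the name and the old contents of the repaired cell, because earlier cells are unchanged and later cells were satisfied.
This leaves polynomially many possibilities.
So (a) and the load bound for repairs hold with $\Lambda=64b'+O(\log Q)$.

For neighboring clean states, flip the source and reset the cells in the same way.
Thus $e^{-E^{(4)}}$ simulates $e^{-E^{(3)}}$.

Apply these four steps to each $E_j$.
Use the same box for all $j$, and place the bits of the first copy $y^1$ first among the sources.
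Change from bits to spins $x_u=\pm1$.
We then have $J$ Ising models on one box with polynomially many sites, say $N$,
\begin{equation}\label{eq:logical}
    w_j(x)=\exp\Bigl(\sum_{u\sim v}K^j_{uv}x_ux_v+\sum_uh^j_ux_u\Bigr)\;,\qquad|K^j_{uv}|,|h^j_u|\leq b''=O(\log Q)\;.
\end{equation}
The model $w_j$ simulates $r(\cdot,j)$.
The decoder is the same for all $j$: it takes majorities over $n$ disjoint sets of $2B+1$ sites.

\section*{Bounded couplings and several temperatures}

Each spin of \eqref{eq:logical} will be represented by a ferromagnetic strip of height $O(\log Q)$.
Below the critical temperature this is high enough for the strip to act as one spin, and low enough for it to relax in polynomial time.

A \emph{block} is a square of $(2\ell+1)\times(2\ell+1)$ sites.
A \emph{window} is a row of $4\ell+1$ blocks, and a \emph{brick} is a row of $M$ windows.
Inside a brick all couplings equal one.
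Each window has one \emph{terminal}, which is the midpoint of either its top row or its bottom row.

\begin{lemma}\label{le:brick}
Fix $\beta>\beta_c$.
For all sufficiently large $\ell$ there is $\theta\in[c,1-c]$ such that, for every $M$, the law of the terminal spins in an isolated brick without fields is within $CMe^{-c\ell}$ in total variation of
\begin{equation}
    \nu_\theta(s)=\frac12\sum_{x=\pm1}\ \prod_{t=1}^M\frac{1+\theta xs_t}2\;.
\end{equation}
\end{lemma}

The proof is in an Appendix.
It is the only place where $\beta>\beta_c$ is used.

Call $x$ the \emph{hidden spin} of the brick.
Suppose that terminals of two bricks, with hidden spins $x$ and $x'$, are joined by a coupling $\kappa$.
Summing over these two terminals gives the factor
\begin{equation}\label{eq:decor}
    \cosh(\beta\kappa)\bigl(1+\theta^2\tanh(\beta\kappa)xx'\bigr)\propto\exp\bigl(F_{\beta,\theta^2}(\kappa)xx'\bigr)\;,\qquad F_{\beta,a}(\kappa)=\artanh(a\tanh\beta\kappa)\;.
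\end{equation}
In the same way a field $\kappa$ on one terminal acts on the hidden spin as a field $F_{\beta,\theta}(\kappa)$.
This is the decoration transformation \cite{Fis}, whose dependence on temperature has been used to produce several phase transitions in one model \cite{FE}.
We use it to set the effective couplings independently at the $J$ temperatures.

\begin{lemma}\label{le:tune}
Fix a compact interval $I\subset(0,1)$.
There is $\eta>0$ such that for all $a_j\in I$ and all $y_j\in[-\eta,\eta]$ there are $\kappa_1,\dots,\kappa_{2J}\in[-1,1]$ with $\sum_iF_{\beta_j,a_j}(\kappa_i)=y_j$ for $0\leq j<J$.
\end{lemma}

\begin{proof}
The derivative $F'_{\beta,a}(\kappa)=a\beta/(1+(1-a^2)\sinh^2\beta\kappa)$ is asymptotic to a positive multiple of $e^{-2\beta\kappa}$ as $\kappa\to\infty$.
The $\beta_j$ are distinct, so for a given vector $a^\circ$ the $J$ derivatives are linearly independent on the real line, and by analyticity on $(0,1)$.
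Choose $\kappa_1^\circ,\dots,\kappa_J^\circ\in(0,1)$ at which their matrix of values is invertible, and set $\kappa_{J+i}=-\kappa_i^\circ$.
Since $F$ is odd, the sums vanish when $\kappa_i=\kappa_i^\circ$ for $i\leq J$.
The implicit function theorem solves the equations for all $(a,y)$ near $(a^\circ,0)$.
Compactness of $I^J$ gives a uniform $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
\emph{Parameters.}
Choose $I$ to contain all values of $\theta$ and $\theta^2$ allowed by Lemma~\ref{le:brick} at the $J$ temperatures.
Choose an odd $m=O(\log Q)$ so that, for all such $\theta$,
\begin{equation}\label{eq:m}
    m\geq b''/\eta\;,\qquad e^{-\theta^2m/2}\leq\eps e^{-10b''}/N\;.
\end{equation}
Put $M=16Jm$.
Since $\nu_\theta\geq(c/2)^M$, we can choose $\ell=O(M+\log Q)=O(\log Q)$ so that at each $\beta_j$ the terminal law of a brick equals $e^{\pm\eps/N}\nu_{\theta_j}$ \emph{pointwise}.

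A transfer matrix of size $2^{2\ell+1}$ computes the partition function of a brick in polynomial time.
It also computes the correlation of two terminals, which is $\theta_j^2+O(Me^{-c\ell})$.
Changing $\theta$ by $\delta$ changes $\nu_\theta$ by at most $M\delta$ in total variation.
So, with a larger constant in the choice of $\ell$, we may take the $\theta_j$ to be known rational numbers.

\emph{The Hamiltonian.}
Lay bricks in rows, each row shifted by half a brick from the one below.
A brick touches two bricks above and two below, and this adjacency is that of a square lattice turned through $45$ degrees.
Assign one brick to each site of \eqref{eq:logical}, respecting adjacency.
The windows form a rectangular array.
Put their terminals at the top and at the bottom in checkerboard fashion, so that adjacent bricks have $4Jm$ facing pairs of terminals.

For each bond $uv$ apply Lemma~\ref{le:tune} with $a_j=\theta_j^2$ and $y_j=K^j_{uv}/m$.
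Put $m$ copies of the resulting $2J$ couplings on facing pairs of terminals.
At least $8Jm$ terminals of each brick remain.
On $2Jm$ of them put fields, obtained in the same way with $a_j=\theta_j$ and $y_j=h^j_u/m$.
Designate $m$ of the others as \emph{readout} terminals.
The equations of Lemma~\ref{le:tune} need only be solved to accuracy $\eps/(mN)$, and a grid search in the fixed dimension $2J$ does this in polynomial time.
Enclose the bricks in a square box, and set all other couplings and fields to zero.
This defines $H$.

\emph{Masses.}
Fix $j$, and let $H'(s)$ be the part of $H$ that consists of the couplings between bricks and the fields.
It involves only terminal spins.
Introduce an auxiliary model on hidden spins and terminals,
\[
    w^*(x,s)=e^{-\beta_jH'(s)}\prod_u\ \prod_{t\ \textrm{in brick}\ u}\frac{1+\theta_jx_us_t}2\;.
\]
By the choice of $\ell$, its marginal on $s$ equals the marginal of $e^{-\beta_jH}$ on $s$, up to a known constant and a factor $e^{\pm\eps}$.
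By \eqref{eq:decor}, its marginal on $x$ equals $w_j$, up to a known constant and a factor $e^{\pm O(\eps)}$.

Let $\hat x_u$ be the majority of the readout terminals of brick $u$.
Under $w^*$, given $x$, the events $\hat x_u\neq x_u$ are independent and have a common probability $\zeta$ that does not depend on $x$.
Hoeffding's inequality gives $\zeta\leq e^{-\theta_j^2m/2}$.
One flip changes $\log w_j$ by at most $10b''$.
So this noise multiplies each value of $w_j$ by a factor between $(1-\zeta)^N$ and $(1+\zeta e^{10b''})^N$, which is $e^{\pm O(\eps)}$ by \eqref{eq:m}.
Hence the decoder $\sigma\mapsto\hat x$ carries $e^{-\beta_jH}$ to $w_j$, up to a known constant and a pointwise factor $e^{\pm O(\eps)}$.

\emph{Relaxation times.}
Under $w^*$, given $x$, the terminals fall into independent groups of one or two spins with probabilities bounded below.
So the conditional law has $\tau_1=O(1)$.
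Flipping a hidden spin changes it by a factor $e^{O(M)}$, which is polynomial.
Lemma~\ref{le:fast} gives $\tau_k(w^*)\leq Q^{O(1)}(1+\tau_k(w_j))$.
By \eqref{eq:push} a bound of the same form holds for the marginal of $w^*$ on $s$, and therefore for the marginal of $e^{-\beta_jH}$ on $s$.

It remains to apply Lemma~\ref{le:fast} to $e^{-\beta_jH}$, conditioning on the terminals.
Flipping a terminal changes the conditional law by a bounded factor.
Given the terminals, the bricks and the unused spins are independent.

For the conditional law $\mu$ of one brick we use the cutwidth argument of \cite{BKMP}.
Order its $d$ free sites column by column.
At most $2\ell+2$ bonds join an initial segment to its complement.
Join each pair of configurations $y,y'$ by changing the sites in this order, with load $\mu(y)\mu(y')$.
After $i$ sites the path is at the state $u$ that agrees with $y'$ on the first $i$ sites and with $y$ elsewhere.
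Let $\bar u$ be the state with these roles exchanged.
Then $(i,u,\bar u)$ determines $(y,y')$, and
\[
    \mu(y)\mu(y')\leq e^{4\beta_j(2\ell+2)}\mu(u)\mu(\bar u)\;.
\]
So the load through $u$ is at most $(d+1)e^{O(\ell)}\mu(u)$.
Cauchy-Schwarz along the paths gives $\tau_1(\mu)\leq d(d+1)e^{O(\ell)}$, which is polynomial.

Lemma~\ref{le:fast} now shows that $e^{-\beta_jH}$ simulates $w_j$, and hence $r(\cdot,j)$.
The composite decoder is a majority of majorities and does not depend on $j$.
Every step of the construction takes polynomial time.
\end{proof}

\section*{Application to the missing mass and to multi-temperature sampling}

Equation \eqref{eq:mass} is a bound on relative error at every point, so it can be summed over any subset of $D$.
For every set $S$ of sampled points it preserves the observed mass, the missing mass and the partition function, each up to the factor $e^{\pm\eps}A_j$, however small the missing mass may be.
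Independent draws from the Ising model decode to independent draws from a law that is within a factor $e^{\pm2\eps}$ of the target.
In this sense the problem of \cite{Bra}, for any $p$ of polynomial complexity, is a problem about blocked Ising configurations.

The next result concerns the proposal to anchor a multi-temperature estimate at both ends.
In the worst case the anchors do not help, even if they are close to the temperature of interest.

\begin{corollary}
Fix rational numbers $\beta_c<\beta_0<\beta_1<\beta_2$.
For Hamiltonians \eqref{eq:H} it is NP-hard to approximate $Z(\beta_1)$ within a factor $2$.
This remains so when $Z(\beta_0)$ and $Z(\beta_2)$ are supplied within one percent and $\tau_1\leq L$ is promised at both $\beta_0$ and $\beta_2$.
\end{corollary}

\begin{proof}
Given a Boolean formula in $n$ variables, let $E_1$ be $0$ on satisfying assignments and $n+3$ elsewhere.
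Its partition function is at least $1$ if the formula is satisfiable and at most $e^{-3}$ otherwise.
Take the diffuse energy $E_0=0$ and the peaked energy $E_2(z)=(n+3)\sum_iz_i$.
These are product models, with explicit partition functions and $\tau_1\leq1$.
Apply Theorem~\ref{th:low} with $\eps=1/200$, and add free spins until $L\geq2P$.
\end{proof}

Together with Theorem~\ref{th:high} this places the threshold for approximating the partition function of \eqref{eq:H} exactly at $\beta_c$, unless P equals NP.
One may also wish to know how long a simulation must run between draws.

\begin{corollary}
For each rational $\beta>\beta_c$ there is $c>0$ such that, for Hamiltonians \eqref{eq:H}, it is PSPACE-hard to approximate $\tau_1(e^{-\beta H})$ within a factor $\exp(L^c)$.
\end{corollary}

\begin{proof}
It is PSPACE-complete to decide whether the satisfying assignments of a 3-CNF formula induce a connected subgraph of the cube \cite{GKMP}.
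For a formula of large size $s\geq n$, let $E$ be $0$ on satisfying assignments and $s^2$ elsewhere.

If the subgraph is connected or empty, any two states are joined by a self-avoiding path on which the weight is at least the smaller end weight.
Cauchy-Schwarz then gives $\tau_1\leq8^n$.
Otherwise let $f$ be the indicator of one component.
Then $\|f-a\|^2\geq1/2$ for every constant $a$, while $\Dir(f)\leq n2^ne^{-s^2}$, so $\tau_1\geq e^{s^2}/(n2^{n+1})$.

By Theorem~\ref{th:low} the two cases give Ising relaxation times separated by a factor $e^{s^2-O(s)}$, with $L\leq s^{O(1)}$.
Choose $c$ so that $L^c\leq s$.
\end{proof}

\section*{Closing remarks on Part 2}

For $n=2$ the energy that equals $B$ when $z_1\neq z_2$, and zero otherwise, has $\tau_1$ of order $e^B$.
Prescribing this energy at some temperatures and $E=0$ at the others produces any desired pattern of polynomial and stretched-exponential relaxation times over the $J$ temperatures.
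The same example shows, by Theorem~\ref{th:high}, that Theorem~\ref{th:low} fails for every $\beta<\beta_c$.
It also shows that the size must grow polynomially with the range of the energy, since the cutwidth argument gives $\tau_1\leq e^{O(L)}$ for every Hamiltonian \eqref{eq:H}.

The exponent $C$ in Theorem~\ref{th:low} is large, and the proof gives no bound on it that is uniform in the number of temperatures, their separation, or their distance from $\beta_c$.
The couplings are inhomogeneous and designed for the purpose.
Nothing is claimed about typical random couplings below the critical temperature.

\section*{Conclusions}

In Part 1 we found that above Onsager's temperature knowledge of the Hamiltonian is decisive.
For all couplings and fields in $[-1,1]$ the partition function can be approximated efficiently without any sample.

In Part 2 we found that below that temperature the same class contains, after blocking, every family of a fixed number of distributions of polynomial complexity.
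Their masses are preserved up to small relative error and their relaxation times up to polynomial factors.
This supports the structure-free point of view of \cite{Bra} at low temperature.
Two questions remain: what happens at $\beta_c$ itself, and whether the relaxation times can be matched within a factor $e^{\pm\eps}$ after a common change of time scale.

\section*{Appendix: Cells}

\begin{proof}[Proof of Lemma~\ref{le:cell}]
Draw a circuit for the map from top to bottom, using copy, negation and conjunction gates.
Remove its crossings by the standard planar crossover, which consists of three exclusive-or gates, each a planar circuit of four NAND gates \cite{McC}.
For a gate with output $u$ use the penalty
\[
    (x-u)^2\;,\qquad(x+u-1)^2\;,\qquad xx'-2xu-2x'u+3u\;,
\]
respectively.
Each is zero when $u$ is correct and at least one otherwise.
Their sum has exactly one zero for each input of the circuit.

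Insert copy gates directly before and after each conjunction, and branch only at copy gates, two ways at a time.
Then the graph of the product terms is planar, has degree at most three, and has the inputs and outputs on its outer face in the required order.
On a sufficiently fine lattice it can be drawn with internally disjoint lattice paths as edges.

If the term $axx'$ is drawn as the path $x,u_1,\dots,u_k,x'$, replace it by
\[
    au_kx'+(|a|+1)\bigl((x-u_1)^2+(u_1-u_2)^2+\dots+(u_{k-1}-u_k)^2\bigr)\;.
\]
This is at least $axx'$, with equality exactly when all $u_i=x$.
Give each unused site the penalty $u$, and reduce squares by $u^2=u$.
\end{proof}

\section*{Appendix: The terminal spins of a brick}

We use the random-cluster representation with cluster weight $2$ and edge parameter $1-e^{-2\beta}$, and the following standard facts \cite[Chapters 1--4 and 6]{Gri}.
Spins are obtained by giving the open clusters independent uniform signs.
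Increasing events are positively correlated, and their probability increases when boundary sites are wired together.
Conditioning on the edges outside a region gives the random-cluster law in that region with the induced wiring.
Each edge has a conditional probability of being open that is bounded away from $0$ and $1$.

Finally, on a rectangle with free boundary the duals of the closed edges form a wired random-cluster model at an inverse temperature $\beta^*<\beta_c$.
So \eqref{eq:decay} gives, in any such rectangle,
\begin{equation}\label{eq:dual}
    \Pr(\textrm{a given face at distance $r$ from the boundary is dual-connected to the outer face})\leq Ce^{-cr}\;.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{le:brick}]
\emph{Vertical crossings.}
In a block with free boundary consider the segment joining the midpoints of the top and bottom rows.
If these two sites are not connected then a dual circuit separates them.
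It passes through the outer face, because both sites are on the boundary, and it crosses the segment.

By \eqref{eq:dual} there is a constant $r_0$ such that, with probability at least $1/2$, no edge of the segment other than the first and last $r_0$ is crossed by an open dual path to the outer face.
This event is increasing, and so is the event that those $2r_0$ edges are open.
Hence the two midpoints are connected within the block with probability at least some $c_1>0$, uniformly in $\ell$.
The bound persists conditionally on all edges outside the block.
Therefore, among any $\ell$ blocks of a window or brick, at least one has an open vertical crossing except with probability $(1-c_1)^\ell$.

\emph{Horizontal crossings.}
Take a window or a brick with free boundary, and consider the rectangle left by omitting its first and last blocks.
If this has no open horizontal crossing, then some face in it next to the middle row is dual-connected to the outer face.
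By \eqref{eq:dual} and a union bound, this has probability at most $Ce^{-c\ell}$ for a window and $CMe^{-c\ell}$ for a brick.

\emph{Definition of $\theta$.}
Call the middle $2\ell+1$ blocks of a window its \emph{core}.
Let $\xi_t$ indicate that the terminal $t$ is connected, within its core, to the first or last column of the core.
Let $\theta$ be the probability that $\xi_t=1$ in a single window with free boundary.
By reflection it is the same for top and bottom terminals.
The two crossing estimates give $\theta\geq c_1-Ce^{-c\ell}$.
Closing the three edges at $t$ shows that $\theta\leq1-c$.

\emph{Approximate independence.}
In the brick, condition on all edges outside one window.
The induced wiring joins sites within its first column and sites within its last column, but never one column to the other.
So the conditional probability that $\xi_t=1$ lies between $\theta$ and $\theta^+$, where $\theta^+$ is its value when each of the two columns is completely wired, separately.

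In the free window, except with probability $2(1-c_1)^\ell$, there are vertical crossings both to the left and to the right of the core.
Condition on the leftmost and the rightmost of them, and on the edges beyond them.
This reveals no edge between the two crossings.
The law between them is the random-cluster law with each crossing wired separately.
That is also the law obtained from the measure defining $\theta^+$ by conditioning all other edges to be open.
So it gives $\xi_t=1$ probability at least $\theta^+$, and
\[
    \theta\geq\bigl(1-2(1-c_1)^\ell\bigr)\theta^+\;.
\]
Revealing the $\xi_t$ one at a time now shows that their joint law is within $2M(1-c_1)^\ell$, in total variation, of that of independent variables with mean $\theta$.

\emph{Spins.}
Except with probability $CMe^{-c\ell}$, the brick has the horizontal crossing described above and every core has a vertical crossing in some block on each side of its central block.
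On this event a terminal with $\xi_t=1$ is connected to one of those vertical crossings, and hence to the horizontal crossing.
A terminal with $\xi_t=0$ has its cluster inside its own core, where there is no other terminal.
So the terminals with $\xi_t=1$ share one uniform sign $x$, and the others have independent uniform signs.
For independent $\xi_t$ with mean $\theta$ this is exactly the law $\nu_\theta$.
\end{proof}

\end{document}
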